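\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of asymptotic normality for a functional white noise test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Bagchi, Characiejus and Dette for
their estimator of the distance between a functional time series and white noise, under
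the null hypothesis and under fixed alternatives. After the periodograms are centered, the
estimator splits into a linear and a degenerate part. Only three partitions then contribute
to the variance, and one counting argument bounds all higher cumulants. We also repair the
statement. One of its two assumptions holds only for the zero process, and we replace it by
a weaker condition which standard models satisfy. A Gaussian example shows that the
assumption cannot simply be omitted. The proof gives a compact formula for the asymptotic
variance and corrects one coefficient in the original expression.
\end{abstract}

\section{Introduction}\label{sec1}

Tests for the absence of serial correlation are a basic diagnostic tool for functional time
series [see \cite{KKR} for a survey]. Among the procedures in the frequency domain, the test
of \cite{Zhang} uses a block bootstrap and that of \cite{CR} a lag window. \cite{BCD},
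extending an idea of \cite{DKV}, avoid both by summing inner products of periodogram kernels
at neighbouring frequencies. Their main result (Theorem~3.2 in the arXiv version, whose
numbering we use) states that the resulting estimator of the distance from white noise is
asymptotically normal, whether or not this distance vanishes.

The original proof establishes weak convergence of a random kernel in $L^1([0,1]^2)$. It
uses a dominating function, the delta method and an entrywise calculation of a $4\times4$
covariance matrix. Higher cumulants are handled by an induction and a classification of
systems of linear constraints on the frequencies. The closest later work is that of
\cite{vDCD}, who treat a similar statistic for locally stationary processes by writing its
cumulants as traces of tensor products of cumulants [see also \cite{vDD}]. For scalar
processes, related cumulants have been bounded by generalized H\"older inequalities [see
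\cite{AB} and \cite{Sakhno}].

In the present paper we follow \cite{vDCD} in working directly with a real-valued statistic,
and we make two simplifications. First, we center the periodograms before multiplying them,
in the manner of \cite{Hoeffding}. The cancellations in the variance then take place before
any cumulant is computed. Second, we bound the higher cumulants by visiting the blocks of a
partition in a connected order and saving a factor $T^{-1/2}$ at each step. A projection on
finitely many coordinates takes the place of weak convergence in a function space. From the
literature we need only the relation between moments and cumulants and two textbook facts on
convergence in distribution.

The statement itself requires some care. Read literally, assumption (i) of \cite{BCD} forces
the process to vanish, so a proof that relied on it would say nothing about the test. We
therefore prove the theorem under a weaker assumption in place of (i), and leave the other
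assumptions unchanged.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} contains the theorem. The
assumptions are illustrated in Section~\ref{sec4}, and Section~\ref{sec5} concludes. The
proof is given in Sections~\ref{sec6} and~\ref{sec7}.

\section{Notations and preliminaries}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the norm of
$L^2([0,1]^m,\mathbb C)$. A Hilbert--Schmidt operator is identified with its kernel. The
inner product of two Hermitian kernels is real.

Throughout, $\{X_t\}_{t\in\Z}$ is a strictly stationary sequence in $L^2([0,1],\mathbb R)$
with $\E\|X_0\|_2^m<\infty$ for all $m$. For $m\ge2$ and
$\mathbf t=(t_1,\dots,t_{m-1})\in\Z^{m-1}$ put $|\mathbf t|=\sum_j|t_j|$ and
\begin{align*}
\kappa_{\mathbf t}(\tau_1,\dots,\tau_m)
 &=\cum\bigl(X_{t_1}(\tau_1),\dots,X_{t_{m-1}}(\tau_{m-1}),X_0(\tau_m)\bigr),\\
f_{\lambda_1,\dots,\lambda_{m-1}}
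 &=(2\pi)^{1-m}\sum_{\mathbf t}e^{-i\sum_j\lambda_jt_j}\kappa_{\mathbf t}.
\end{align*}
Under assumption (ii) below, these spectra are bounded Lipschitz functions of the
frequencies with values in $L^2$. If $\lambda_m=-\sum_{j<m}\lambda_j$, they are invariant
under permutations of the pairs $(\lambda_j,\tau_j)$. The case $m=2$ gives the spectral
density kernel $f_\omega$, which is Hermitian and satisfies
$f_{-\omega}=\overline{f_\omega}$.

A \emph{contraction} of a cumulant kernel is obtained by choosing disjoint pairs of its
arguments (possibly none), setting the two arguments in each pair equal, and integrating
over their common value. Let $\|\cdot\|_*$ denote the largest $L^2$-norm of a contraction.
For example, if $m=2$, then $\|\kappa_t\|_*$ is the larger of $\|\kappa_t\|_2$ and
$|\int_0^1\kappa_t(\tau,\tau)\,d\tau|$.

Contractions are well defined. Indeed, $\cum(Y_1,\dots,Y_m)$ is a linear combination of
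kernels $\E[Y_1'(\tau_1)\cdots Y_m'(\tau_m)]$, in which groups of the $Y_j$ have been
replaced by independent copies, and a contraction replaces $Y_i'(\tau_i)Y_j'(\tau_j)$ by
$\int Y_i'Y_j'$. This representation justifies our uses of Fubini's theorem, and with
H\"older's inequality it gives
\begin{equation}\label{eq:holder}
\|\cum(Y_1,\dots,Y_m)\|_*\le C_m\prod_{j=1}^m(\E\|Y_j\|_2^m)^{1/m}.
\end{equation}

Finally, suppose that every variable in a product of kernels $g_1\cdots g_p$ occurs exactly
twice, and in two different factors. Then the integral over all variables satisfies
\begin{equation}\label{eq:cs}
\Bigl|\int g_1\cdots g_p\Bigr|\le\|g_1\|_2\cdots\|g_p\|_2 .
\end{equation}
To see this, integrate $g_1g_2$ over their common variables. By the Cauchy--Schwarz
inequality the result has norm at most $\|g_1\|_2\|g_2\|_2$, and induction applies.

\section{White noise testing}\label{sec3}

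Put
\[
\tilde f=\frac1{2\pi}\int_{-\pi}^{\pi}f_\omega\,d\omega,\qquad d_\omega=f_\omega-\tilde f,
\]
and let $\F_\omega$ and $\D_\omega$ be the operators with kernels $f_\omega$ and $d_\omega$.
The kernel $\tilde f$ is real and symmetric. The squared distance from white noise is
\begin{equation}\label{eq:M0}
M_0^2=\int_{-\pi}^{\pi}\|d_\omega\|_2^2\,d\omega
=\int_{-\pi}^{\pi}\|f_\omega\|_2^2\,d\omega-2\pi\|\tilde f\|_2^2,
\end{equation}
and the null hypothesis is $H_0\colon M_0^2=0$. For $k\in\Z$ and $\omega_k=2\pi k/T$, define
the Fourier transform and the periodogram kernel by
\[
Z_k=\frac1{\sqrt{2\pi T}}\sum_{t=0}^{T-1}e^{-i\omega_kt}X_t,\qquad
p_k(\tau,\sigma)=Z_k(\tau)Z_{-k}(\sigma).
\]
The estimator of \cite{BCD} is
\[
\widehat{M_T^2}=\frac{4\pi}T\sum_{k=2}^{\lfloor T/2\rfloor}\langle p_k,p_{k-1}\rangle
-2\pi\|S_T\|_2^2,\qquad
S_T=\frac1T\sum_{k=1}^{\lfloor T/2\rfloor}(p_k+\overline{p_k}).
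\]

\begin{thm}\label{thm}
Let $\{X_t\}_{t\in\Z}$ be a strictly stationary sequence in $L^2([0,1],\mathbb R)$ such that
$\|X_0\|_2$ has moments of all orders. Assume that
\begin{enumerate}
\item[\textup{(i$'$)}]
$\sum_{\mathbf t\in\Z^{m-1}}(1+|\mathbf t|)\|\kappa_{\mathbf t}\|_*<\infty$ for $2\le m\le8$,
\item[\textup{(ii)}]
$\sum_{\mathbf t\in\Z^{m-1}}(1+|\mathbf t|)\|\kappa_{\mathbf t}\|_2<\infty$ for all $m\ge2$.
\end{enumerate}
Then $\sqrt T(\widehat{M_T^2}-M_0^2)\xrightarrow{d}N(0,v^2)$ as $T\to\infty$, where
\begin{equation}\label{eq:v}
v^2=4\pi\int_{-\pi}^{\pi}\|f_\omega\|_2^4\,d\omega
+16\pi\int_{-\pi}^{\pi}\tr\bigl[(\F_\omega\D_\omega)^2\bigr]d\omega
+8\pi\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}g(\omega,\lambda)\,d\omega\,d\lambda
\end{equation}
and
\[
g(\omega,\lambda)=\int_{[0,1]^4}d_\omega(\tau_1,\sigma_1)\,d_\lambda(\tau_2,\sigma_2)\,
f_{\omega,-\omega,\lambda}(\sigma_1,\tau_1,\sigma_2,\tau_2)\,
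d\tau_1d\sigma_1d\tau_2d\sigma_2 .
\]
Under $H_0$ we have $d_\omega\equiv0$, and hence $v^2=8\pi^2\|f_0\|_2^4$.
\end{thm}

Assumption (ii) is that of \cite{BCD}. In place of (i$'$) they require
\begin{equation}\tag{i}
\int_0^1\!\int_0^1\sum_{t_1,t_2,t_3\in\Z}
\bigl|\E[X_{t_1}(\tau)X_{t_2}(\sigma)X_{t_3}(\tau)X_0(\sigma)]\bigr|\,d\tau\,d\sigma<\infty .
\end{equation}
This is also a summability condition for kernels with repeated arguments, but it concerns
moments and not cumulants. The next observation shows that Theorem~\ref{thm} contains the
original statement. It is not used in the proof of Theorem~\ref{thm}.

\begin{prop}\label{prop:zero}
Assumption \textup{(i)} implies that $X_0=0$ almost surely. In particular it implies
\textup{(i$'$)}, and under \textup{(i)} both \eqref{eq:v} and the variance given by
\cite{BCD} are zero.
\end{prop}

\begin{proof}
Let $Y_t=\|X_t\|_2^2$. The terms of (i) with $t_1=t_3$ and $t_2=0$ show that
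$\sum_t\E[Y_tY_0]<\infty$. Therefore, as $n\to\infty$,
\[
(\E Y_0)^2\le\E\Bigl(\frac1n\sum_{t=1}^nY_t\Bigr)^2\le\frac1n\sum_{t\in\Z}\E[Y_tY_0]\to0.
\qedhere
\]
\end{proof}

\begin{remark}
Substituting $d_\omega=f_\omega-\tilde f$ in \eqref{eq:v} gives the seven integrals in
formula (3.11) of \cite{BCD}. Our first summand is their second term, our second summand
gives their terms 1, 4 and 6, and our third gives their terms 3, 5 and 7. All coefficients
agree except the fifth, which is printed as $-4$ and should be $-8$: the product
$d_\omega d_\lambda$ has two mixed terms, and each contributes $-4$. The value $-8$ is also
the one required by their formula under $H_0$. For i.i.d.\ data the fourth order spectrum is
constant, so with fifth coefficient $-c$ the terms 3, 5 and 7 add up to a multiple of
$32-8c+32$.
\end{remark}

\section{Examples}\label{sec4}

Assumption (i$'$) follows from (ii) if the process takes values in a finite-dimensional
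subspace. Both assumptions hold for finitely dependent sequences. They also hold for linear
processes $X_t=\mu+\sum_{s\in\Z}A_s\varepsilon_{t-s}$, provided that the innovations are
i.i.d.\ with moments of all orders and $\sum_s(1+|s|)\|A_s\|_{\mathrm{op}}<\infty$. Indeed,
in this case
\[
\kappa_{\mathbf t}=\sum_s\cum(A_{t_1+s}\varepsilon_0,\dots,A_{t_{m-1}+s}\varepsilon_0,
A_s\varepsilon_0),
\]
and it suffices to use \eqref{eq:holder} and $1+|t_j|\le(1+|t_j+s|)(1+|s|)$. This covers the
i.i.d.\ and FAR(1) models simulated by \cite{BCD}.

In general, (ii) is not sufficient, even together with the version of (i) in which the
moment is replaced by the fourth cumulant.

\begin{prop}
There is a stationary Gaussian sequence satisfying \textup{(ii)} for which
$\widehat{M_T^2}\to\infty$ in probability along a subsequence.
\end{prop}

\begin{proof}
Let $T_1=2$ and $T_{n+1}=T_n^4$. For $n\ge1$ and $1\le j\le T_n^4$ take orthonormal real
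functions $e_{n,j}$ and independent centered stationary Gaussian sequences $\xi^{n,j}$ with
autocovariances $(1-|h|/T_n)_+$. Put
\[
X_t=\sum_{n\ge1}T_n^{-17/8}\sum_{j=1}^{T_n^4}\xi_t^{n,j}e_{n,j}.
\]
Then $\E\|X_0\|_2^2=\sum_nT_n^{-1/4}<\infty$ and
$\|\kappa_h\|_2\le\sum_nT_n^{-9/4}\ind\{|h|<T_n\}$ for $h\in\Z$. Higher cumulants vanish, so
(ii) holds.

Let $T=T_N$ and write $\langle Z_2,Z_1\rangle=\sum_nW_n$ according to the orthogonal
components of $X_t$. We have $\E|W_n|\le T_n^{-1/4}\min(T_n,T)$, so
$\sum_{n\ne N}W_n=O_P(T^{3/16})$. The variable $T^{-3/4}W_N$ is an average of $T^4$ i.i.d.\
variables with bounded variance, whose mean tends to
\[
\frac1{2\pi}\int_0^1\!\int_0^1(1-|x-y|)e^{-4\pi ix+2\pi iy}\,dx\,dy=\frac1{8\pi^3}.
\]
Hence $T^{-1}|\langle Z_2,Z_1\rangle|^2\to\infty$ in probability. The assertion follows
because $\langle p_k,p_{k-1}\rangle=|\langle Z_k,Z_{k-1}\rangle|^2\ge0$ for all $k$, while
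Parseval's identity gives $\|S_T\|_2\le(\pi T)^{-1}\sum_{t=0}^{T-1}\|X_t\|_2^2=O_P(1)$.
\end{proof}

\section{Conclusions}\label{sec5}

Up to a negligible remainder, the estimation error is the sum of two asymptotically
uncorrelated terms. The first is a degenerate quadratic form in the centered periodograms,
and its limiting variance involves only second order spectra. The second is linear in the
centered periodograms, with weights $f_\omega-\tilde f$. The fourth order spectrum enters
only through this second term, which explains why it is absent under the null hypothesis,
even for dependent white noise.

\section{Proof of Theorem \ref{thm}}\label{sec6}

Let $U_k=p_k-\E p_k$ and $K=\{k\in\Z:3\le k<T/2\}$. The letters $\Pi$ and $\Pi'$ denote fixed
orthogonal projections of $L^2([0,1],\mathbb C)$, each of which either has finite rank or is
the identity $I$. Define the real random variables
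\[
L=\sum_{k\in K}\langle U_k,d_{\omega_k}\rangle,\qquad
Q_\Pi=\sum_{k\in K}\tr(\Pi U_k\Pi U_{k-1}),
\]
and the constants
\begin{align*}
\beta(\Pi,\Pi')&=\frac1{2\pi}\int_0^\pi\|\Pi\F_\omega\Pi'\|_2^4\,d\omega,\\
\gamma&=\frac1{2\pi}\int_0^\pi\tr\bigl[(\F_\omega\D_\omega)^2\bigr]d\omega
+\frac1{2\pi}\int_0^\pi\!\int_0^\pi g(\omega,\lambda)\,d\omega\,d\lambda .
\end{align*}
By the symmetries noted in Section~\ref{sec2}, the integrands in \eqref{eq:v} are even in
each frequency. Thus $v^2=16\pi^2(\beta(I,I)+4\gamma)$. In Sections~\ref{sec:exp},
\ref{sec:var} and~\ref{sec:high} we prove the following three statements.

\begin{enumerate}[(I)]
\item $\sqrt T(\widehat{M_T^2}-M_0^2)=4\pi T^{-1/2}(Q_I+2L)+O_P(T^{-1/2})$.
\item $\E L=0$, $\E Q_\Pi=O(1)$, and
\[
T^{-1}\E L^2\to\gamma,\qquad T^{-1}\E[LQ_\Pi]\to0,\qquad
T^{-1}\E[Q_\Pi Q_{\Pi'}]\to\beta(\Pi,\Pi').
\]
\item If $\Pi$ has finite rank and $l\ge3$, the $l$-th cumulant of $Q_\Pi+2L$ is
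$O(T^{(l-1)/2})$.
\end{enumerate}

These imply the theorem. Choose projections $\Pi_n$ of finite rank which increase to $I$. By
(II) and (III), all cumulants of $T^{-1/2}(Q_{\Pi_n}+2L)$, and hence all moments, converge to
those of $N(0,\beta(\Pi_n,\Pi_n)+4\gamma)$. Convergence of all moments to those of a normal
law implies convergence in distribution [\cite{Bill}, Theorem~30.2]. By dominated
convergence, $\beta(\Pi_n,\Pi_n)$ and $\beta(\Pi_n,I)$ tend to $\beta(I,I)$, so that
\[
\lim_{T\to\infty}T^{-1}\E(Q_I-Q_{\Pi_n})^2
=\beta(I,I)-2\beta(\Pi_n,I)+\beta(\Pi_n,\Pi_n)\to0\qquad(n\to\infty).
\]
Thus the approximation error vanishes in probability as first $T\to\infty$ and then
$n\to\infty$, and the approximating limit laws converge. It follows that
$T^{-1/2}(Q_I+2L)\xrightarrow{d}N(0,\beta(I,I)+4\gamma)$ [\cite{Bill}, Theorem~25.5], and (I)
completes the proof. \qed

\subsection{The cumulants of the Fourier transforms}

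This subsection derives two classical tools in the form we need. They are the cumulant bound
for Fourier transforms [see \cite{Brill}, Section~4.3, and \cite{PT}] and the product formula
of \cite{LS}. All $O$-terms are uniform in the frequencies, but may depend on the
projections and on the order of the cumulant.

We call $a$ the \emph{frequency} of the factor $Z_a$. A block $B=(Z_{a_1},\dots,Z_{a_m})$ of
$|B|=m\ge2$ factors is \emph{resonant} if $a_1+\dots+a_m\equiv0\pmod T$. Its \emph{weight} is
\[
w_B=\begin{cases}T^{1-m/2}&\text{if $B$ is resonant,}\\ T^{-m/2}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:dft}
In the norm $\|\cdot\|_2$,
\[
\cum(B)=\ind\{B\text{ is resonant}\}\,(2\pi/T)^{m/2-1}
f_{\omega_{a_1},\dots,\omega_{a_{m-1}}}+O(T^{-m/2}).
\]
In particular $\|\cum(B)\|_2=O(w_B)$. If $m\le8$, then also $\|\cum(B)\|_*=O(w_B)$.
\end{lemma}

\begin{proof}
By multilinearity and stationarity,
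\[
\cum(B)=(2\pi T)^{-m/2}\sum_{\mathbf t\in\Z^{m-1}}e^{-i\sum_{j<m}\omega_{a_j}t_j}\,
\kappa_{\mathbf t}\sum_se^{-2\pi is(a_1+\dots+a_m)/T},
\]
where $s$ and all $s+t_j$ must lie in $\{0,\dots,T-1\}$. This excludes at most $|\mathbf t|$
of the values $s=0,\dots,T-1$. The inner sum therefore differs from
$T\,\ind\{B\text{ is resonant}\}$ by at most $|\mathbf t|$. Now apply (ii) or (i$'$).
\end{proof}

Consider a product of kernels $U_k$ with $1\le k\le T/2$. Each $U_k$ supplies two factors
$Z_k$ and $Z_{-k}$, both of mean zero. Call a partition $\nu$ of all these factors
\emph{admissible} if no block is a singleton and no block consists of exactly the two factors
of one $U_k$. The expectation of the product is the sum of $\prod_{B\in\nu}\cum(B)$ over all
admissible $\nu$. This is the expansion of a moment in cumulants, since by
inclusion--exclusion the centering removes precisely the partitions that contain one of the
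forbidden pairs.

Now group the kernels $U_k$ into \emph{rows}, and call $\nu$ \emph{connected} if any two rows
are joined by a chain of blocks and rows. The joint cumulant of the row products is
\begin{equation}\label{eq:prod}
\sum_{\nu\text{ admissible and connected}}\ \prod_{B\in\nu}\cum(B).
\end{equation}
Indeed, splitting each admissible partition into its connected components shows that the sums
\eqref{eq:prod} satisfy the moment--cumulant relations, which determine the cumulants.

We always integrate such products, possibly against kernels $d_{\omega_k}$ and projections of
finite rank, in such a way that every variable occurs twice. Variables repeated within one
cumulant are integrated first, which gives a contraction. By \eqref{eq:cs} and
Lemma~\ref{lem:dft},
\begin{equation}\label{eq:bound}
\text{the contribution of $\nu$ is }O\Bigl(\prod_{B\in\nu}w_B\Bigr),
\end{equation}
provided that there are at most eight factors $Z_a$, or that no variable is repeated within a
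cumulant.

\subsection{The stochastic expansion}\label{sec:exp}

We prove (I). Let $1\le j,k\le T/2$. The factors of $U_j$ and $U_k$ have three admissible
partitions. One is a single block, of weight $T^{-1}$. The other two consist of pairs, and
these are not resonant if $j\ne k$. Hence
\begin{equation}\label{eq:UU}
\E\langle U_j,U_k\rangle=O\bigl(\ind\{j=k\}+T^{-1}\bigr).
\end{equation}
It follows that $\|\sum_{k\in K}U_k\|_2=O_P(T^{1/2})$ and $\E\|U_k\|_2^2=O(1)$. By the latter
bound, adding or removing a bounded number of terms in the averages below costs
$O_P(T^{-1})$.

Lemma~\ref{lem:dft} gives $p_k=f_{\omega_k}+U_k+O(T^{-1})$ with a deterministic error. Since
$f_\omega$ is Lipschitz, $f_{\omega_{k-1}}=f_{\omega_k}+O(T^{-1})$ and Riemann sums have error
$O(T^{-1})$. Therefore
\[
\frac{4\pi}T\sum_{k=2}^{\lfloor T/2\rfloor}\langle p_k,p_{k-1}\rangle
=\int_{-\pi}^{\pi}\|f_\omega\|_2^2\,d\omega
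+\frac{8\pi}T\sum_{k\in K}\langle U_k,f_{\omega_k}\rangle+\frac{4\pi}TQ_I+O_P(T^{-1}).
\]
In the same way $S_T=\tilde f+T^{-1}\sum_{k\in K}(U_k+\overline{U_k})+O_P(T^{-1})$, where the
middle term has norm $O_P(T^{-1/2})$. As $\tilde f$ is real and symmetric,
\[
2\pi\|S_T\|_2^2=2\pi\|\tilde f\|_2^2
+\frac{8\pi}T\sum_{k\in K}\langle U_k,\tilde f\rangle+O_P(T^{-1}).
\]
Subtracting and using \eqref{eq:M0}, we obtain (I).

\section{More technical details}\label{sec7}

From now on a row is a summand of $L$ or of $Q_\Pi$. A row with index $k\in K$ has the
frequencies $k,-k$ in the first case and $k,-k,k-1,-(k-1)$ in the second. All frequencies have
absolute value in $[2,T/2)$.

Call a block a \emph{link} if it consists of two factors from different rows. An admissible
pair within one row has frequency sum $\pm1$ or $\pm(2k-1)$, so it is not resonant. Every
block of an admissible partition therefore satisfies
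\begin{equation}\label{eq:w}
w_B\le1,\qquad\text{and}\qquad w_B\le T^{-1/2}\ \text{ unless $B$ is a resonant link.}
\end{equation}

\subsection{The limiting mean and variance}\label{sec:var}

We prove (II). Clearly $\E L=0$. The three partitions used for \eqref{eq:UU} also give
$\E\tr(\Pi U_k\Pi U_{k-1})=O(T^{-1})$, so $\E Q_\Pi=O(1)$. Evaluating the same partitions by
Lemma~\ref{lem:dft}, we find for $j,k\in K$ that
\begin{multline*}
\E\bigl[\langle U_j,d_{\omega_j}\rangle\langle U_k,d_{\omega_k}\rangle\bigr]\\
=\ind\{j=k\}\Bigl(\tr\bigl[(\F_{\omega_k}\D_{\omega_k})^2\bigr]+O(T^{-1})\Bigr)
+\frac{2\pi}Tg(\omega_j,\omega_k)+O(T^{-2}).
\end{multline*}
Summing over $j$ and $k$ gives $T^{-1}\E L^2\to\gamma$.

The terms of $\E[LQ_\Pi]$ and $\E[Q_\Pi Q_{\Pi'}]$ have two rows, with indices $j$ and $k$, and
six or eight factors. A link or a block of size three takes an odd number of factors from one
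of the rows. The index of that row then has coefficient $\pm1$ in the frequency sum of the
block. Hence only $O(T)$ pairs $(j,k)$ admit a resonant block of size at most three.

For all other pairs, every block satisfies $w_B\le T^{-|B|/4}$, so by \eqref{eq:bound} these
pairs contribute $O(T^2\cdot T^{-6/4})=O(T^{1/2})$. For the $O(T)$ exceptional pairs,
\eqref{eq:w} shows that the partitions which do not consist entirely of resonant links also
contribute $O(T^{1/2})$.

A partition into resonant links matches each frequency in one row with its negative in the
other. This is impossible for rows of different lengths, so $\E[LQ_\Pi]=O(T^{1/2})$. For two
rows of length four it forces $j=k$, and then there is exactly one such partition. Up to an
error $O(T^{-1})$, it replaces $U_a(\tau,\sigma)U_a(\tau',\sigma')$ by
$f_{\omega_k}(\tau,\sigma')f_{\omega_k}(\tau',\sigma)$ for $a=k$ and for $a=k-1$. Its
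contribution is therefore
\[
\bigl[\tr(\Pi\F_{\omega_k}\Pi'\F_{\omega_k})\bigr]^2+O(T^{-1})
=\|\Pi\F_{\omega_k}\Pi'\|_2^4+O(T^{-1}).
\]
Summing over $k\in K$ completes the proof of (II).

\subsection{The order of the higher cumulants}\label{sec:high}

We prove (III). Expand the $l$-th cumulant of $Q_\Pi+2L$ by multilinearity and
\eqref{eq:prod}. Since $\Pi$ has finite rank, each variable of a cumulant kernel is integrated
against $\Pi$ or some $d_{\omega_k}$. No variable is repeated within a cumulant, so
\eqref{eq:bound} applies. The number of choices of row lengths and partitions does not depend
on $T$, and it remains to prove the following lemma.

\begin{lemma}
If $\nu$ is an admissible connected partition of $l\ge3$ rows with indices $k_1,\dots,k_l$,
then
\begin{equation}\label{eq:count}
\sum_{k_1,\dots,k_l\in K}\ \prod_{B\in\nu}w_B=O(T^{(l-1)/2}).
\end{equation}
\end{lemma}

We first consider a single block.

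\begin{claim}\label{claim}
Let $r\ge1$, and suppose that $B$ meets more than $r$ rows. Then the sum of $w_B$ over the
indices of any $r$ of these rows is $O(T^{(r-1)/2})$, uniformly in the other indices.
\end{claim}

\begin{proof}
Let $m=|B|$, so that $m\ge r+1$. If $B$ is resonant for only $O(T^{r-1})$ choices of the $r$
indices, the sum is $O(T^{r-m/2})$, which suffices. This is the case whenever one of the $r$
rows has exactly one factor in $B$.

Otherwise $m\ge2r+1$, and the trivial bound $T^{r+1-m/2}$ suffices unless $r=1$ and $m=3$. In
that case $B$ has two factors in the chosen row, whose index we call $k$, and one factor
elsewhere. If the two frequencies add up to $\pm(2k-1)$, then $B$ is resonant for at most one
$k$. If they add up to $0$ or $\pm1$, then $B$ is never resonant, because the third frequency
has absolute value in $[2,T/2)$. So the first bound applies again.
\end{proof}

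\begin{proof}[Proof of the lemma]
Start from any row. As $\nu$ is connected, we can choose blocks $B_1,\dots,B_s$ one after
another, until all rows are reached, so that $B_h$ meets a row already reached and $r_h\ge1$
new rows. Then $r_1+\dots+r_s=l-1$, and $w_{B_h}$ depends only on the indices of the rows
reached in the first $h$ steps. We sum over the indices in reverse order, using
Claim~\ref{claim} at each step and a factor $T$ for the starting row. This gives
\[
\sum_{k_1,\dots,k_l\in K}\ \prod_{h=1}^sw_{B_h}
=O\Bigl(T\prod_{h=1}^sT^{(r_h-1)/2}\Bigr)=O(T^{(l+1-s)/2}).
\]
The remaining weights are at most $1$, so \eqref{eq:count} holds if $s\ge2$.

If $\nu$ contains a link, we start from one of its rows and take it as $B_1$. Then $s\ge2$,
because $l\ge3$. If $\nu$ contains no link and $s=1$, any further block supplies the missing
factor $T^{-1/2}$ by \eqref{eq:w}. If there is no further block, then $|B_1|\ge2l$, and the
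sum in \eqref{eq:count} is at most $T^l\cdot T^{1-l}=T\le T^{(l-1)/2}$.
\end{proof}

\end{document}
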